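# How Much Power Can Be Gained: Sample Size Bounds and Near-Optimality of Short Expansions of Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Testing independence of $X$ and $Y$ given $m$ discrete variables takes exponentially many observations in general. The $SECMI$ method tries to avoid this cost by truncating the Möbius expansion of conditional mutual information (CMI). We study how much any procedure can gain from assumptions on this expansion, imposed under both hypotheses.

Suppose that the terms with at most $r$ conditioning variables approximate CMI within a fixed tolerance $0<\eta\le\varepsilon/4$. Then detecting CMI of size $\varepsilon$ takes $(m/r)^{2r}/\varepsilon^2$ observations, up to a factor $C^r$. This holds for large $m$, large enough fixed alphabets and $r$ up to a constant fraction of $m$. For fixed $r$ and $\varepsilon$, the order $m^{2r}$ is exact already for binary variables. When the expansion terminates exactly, we find the minimax rate of estimation for alphabets between polylogarithmic and a small power of the sample size. When the information measure has bounded total variation, $2^{O(\sqrt m)}$ observations suffice for fixed $\varepsilon$, although interactions of all orders are present.

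Finally, consider an arbitrary assumption on the expansion. Any $n$-sample test that tolerates a perturbation $2\eta$ of the assumption and larger fixed alphabets can be replaced by one that conditions on only $O(\log(nm/\eta))$ variables at a time. Its sample size is polynomial in $nm/\eta$.

**Keywords:** conditional independence tests, Möbius representation, interaction information, minimax lower bounds, secret sharing

## 1. Introduction

This paper concerns the sample size needed to test conditional independence given many variables. Such tests drive feature selection and Markov Blanket discovery, where the conditioning set grows with every accepted variable.

Without assumptions the problem is expensive. For binary $X,Y$, a fixed separation and $K$ strata, Canonne et al. (2018) showed that the optimal sample size has order $K^{6/7}$. Seyfried et al. (2025) obtained related bounds for separation in CMI, and Kim et al. (2023) examined the shortcomings of the classical tests. Under effect homogeneity, Zeng et al. (2024) estimate treatment effects from roughly $\sqrt K$ observations. With $m$ binary conditioning variables $K=2^m$, so all these sizes are exponential.

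A different response is common in feature selection (Lin and Tang, 2006; Brown et al., 2012). One expands CMI into interaction informations and discards the terms of high order. Kubkowski, Mielniczuk and Teisseyre (2021) built the $SECMI$ test on this idea and derived its limit laws for fixed $m$. Conditional resampling schemes were studied further by Łazęcka et al. (2022). Kubkowski et al. left open how the interaction order should be balanced against the size of the conditioning set. Behind this lies a more basic question: given an assumption on the expansion, is truncation the right way to use it? A competing test may inspect the whole table, and it need not estimate any information at all.

We answer these questions in the minimax sense. Theorem 1 gives the trade-off between order, dimension and sample size, and shows that plain truncation attains it. Theorem 2 treats exact termination, where conditioning on blocks of variables gains a logarithmic factor. Theorem 3 shows that reweighted truncation can succeed even when no order of interaction is negligible. Theorem 4 covers every assumption on the expansion: a test that is stable under small violations of the assumption can be imitated, at polynomial cost, using informations of logarithmic order.

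The upper bounds are short, and most of the work is in the lower bounds. Their difficulty is that hard distributions must satisfy constraints on $2^m$ nonlinear functionals at once. Our main tool, Theorem 5, joins the low-order informations of one arbitrary distribution to the high-order informations of another. Samples of moderate size reveal almost nothing about the second distribution.

Several ingredients are borrowed. We use the secret sharing scheme of Shamir (1979), sharing by random linear codes (see Chen et al., 2007), and the idea of encrypting data and sharing the key (Krawczyk, 1993). Hiding structure in conditioning values that do not repeat is familiar from Shah and Peters (2020). The polynomials behind Theorem 3 come from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996), and their duals were connected with secret sharing by Bogdanov et al. (2016). Theorem 4 is similar in spirit to the canonical tester of Valiant (2011) for symmetric properties.

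Section 2 fixes notation. Section 3 treats expansions of bounded order, Section 4 allows interactions of all orders, and Section 5 considers general assumptions. Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

Logarithms are to base 2, $h$ is the binary entropy function and $[m]=\{1,\dots,m\}$. A distribution of $(X,Y,Z)$, with $Z=(Z_1,\dots,Z_m)$, has *type* $(a,b)$ if $X$ and $Y$ take at most $a$ values and each $Z_i$ takes at most $b$ values. We assume $a,b\ge2$. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

The *profile* of a distribution $P$ is the set function
$$F(S)=F_P(S)=I(X,Y|Z_S),\qquad S\subseteq[m].$$
Its Möbius coefficients $II_T=\sum_{U\subseteq T}(-1)^{|T|-|U|}F(U)$ are the interaction informations $II(X,Z_T,Y)$. The expansion and its truncation are
$$F(S)=\sum_{T\subseteq S}II_T,\qquad F^{(r)}(S)=\sum_{T\subseteq S,\ |T|\le r}II_T. \tag{1}$$
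Thus our *order* counts conditioning variables only. The quantity $SECMI$ equals $F^{(1)}([m])$, and $SECMI3$ equals $F^{(2)}([m])$.

Let $f(k)$ be the average of $F(S)$ over $|S|=k$. The total contribution of order $j$ is
$$A_j=\sum_{|T|=j}II_T=\binom mj\Delta^jf(0),$$
where $\Delta$ is the forward difference. A *weighted expansion of order $d$* is a linear combination of $A_0,\dots,A_d$. Equivalently, it has the form $\langle w,f\rangle=\sum_{k\le d}w_kf(k)$. The weights of $F^{(r)}([m])$ satisfy
$$\|w\|_1\le\sum_{j\le r}2^j\binom mj\le\Gamma_r:=(2em/r)^r. \tag{2}$$

Hats denote plug-in estimates from $n$ independent observations.

**Lemma 1** *For a distribution of type $(a,b)$ and a constant $C_a$ depending only on $a$,*
$$\mathbb E|\hat F(S)-F(S)|\le C_a\big(n^{-1/2}+b^{|S|}/n\big).$$
*Hence a weighted expansion of order $d$ is estimated with mean error at most $C_a\|w\|_1(n^{-1/2}+b^d/n)$.*

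For a class $\mathcal P$ of distributions we test
$$H_0:\ P\in\mathcal P,\ I(X,Y|Z)=0\qquad\text{against}\qquad H_1:\ P\in\mathcal P,\ I(X,Y|Z)\ge\varepsilon .$$
A test *succeeds* if both error probabilities are at most $1/3$ throughout the class. The least sample size at which some test succeeds is denoted by $n^*(\mathcal P,\varepsilon)$.

**Remark 1** The assumption has to be imposed under $H_0$ as well. Let $Z$ be uniform on $\{0,1\}^m$. Until a value of $Z$ repeats, a fair bit $X=Y$ independent of $Z$ looks exactly like $X=Y=\omega(Z)$ for a random function $\omega$. The first distribution has a constant profile, and the second is conditionally independent. So a test valid for all conditionally independent distributions, such as an exact permutation test within strata, needs at least $c2^{m/2}$ observations against this alternative.

## 3. Sample Size Needed by Short Expansions

### 3.1 Negligible Higher-Order Interactions

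Let $\mathcal M_r(\eta)$ consist of the distributions of type $(a,b)$ with
$$|F(S)-F^{(r)}(S)|\le\eta\quad\text{for all }S\subseteq[m].$$
For $r=1$ this says that $SECMI$ approximates CMI on every conditioning subset.

**Theorem 1** *Let $1\le r\le m$, $0<\varepsilon\le1/8$ and $0<\eta\le\varepsilon/4$. Write $n^*=n^*(\mathcal M_r(\eta),\varepsilon)$ and $L=r\log(2em/r)+\log(1/\eta)$.*

*(i) The test that rejects when $\hat F^{(r)}([m])>\varepsilon/2$ succeeds whenever $n\ge(C_{a,b}\,m/r)^{2r}/\varepsilon^2$.*

*(ii) There are absolute constants $a_0,b_0,c,C$ such that, for $a\ge a_0$ and $b\ge b_0$,*
$$n^*\ge(cm/r)^{2r}/\varepsilon^2\qquad\text{if }\ \eta\ge(CL/m)^r, \tag{3}$$
$$n^*\ge(cmr/L^2)^{2r}/\varepsilon^2\qquad\text{if }\ mr\ge CL^2. \tag{4}$$

*(iii) If $r,\varepsilon,\eta$ are fixed and $a=b=2$, then $n^*\asymp m^{2r}$ as $m\to\infty$.*

For fixed $\eta$ and large $m$, the condition in (3) holds for all $r$ up to a constant fraction of $m$. In this range the trade-off is
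$$\log(n^*\varepsilon^2)=2r\log(m/r)+O(r).$$
In particular, the assumption behind $SECMI$ reduces the sample size to order $m^2$, and the one behind $SECMI3$ reduces it to order $m^4$. No test does better.

A much smaller tolerance changes little. For fixed $r$ and $\eta=2^{-m^{o(1)}}$, inequality (4) still gives $n^*\ge m^{2r-o(1)}/\varepsilon^2$.

### 3.2 Vanishing Higher-Order Interactions

On $\mathcal M_r(0)$ all interactions with $|T|>r$ vanish, so $f$ is a polynomial of degree at most $r$. Plain truncation extrapolates it from the points $0,1,\dots,r$. We can instead spread the points as far as the sample allows. Put
$$k_0=\Big\lfloor\frac{\log n}{2r\log b}\Big\rfloor .$$
Interpolate $\hat f$ at $0,k_0,\dots,rk_0$ by a polynomial of degree at most $r$. Let $\tilde I$ be its value at $m$, clipped to $[0,\log a]$. For $r=1$ the unclipped value is
$$\hat f(0)+\frac m{k_0}\big(\hat f(k_0)-\hat f(0)\big),$$
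which is the empirical $SECMI$ when $k_0=1$.

**Theorem 2** *Fix $r\ge1$ and $a\ge6$. There are constants $c,C$, depending on $r$ and $a$, with the following property. Let $n\ge C$, $2\le b\le n^{1/(2r)}$ and $m\ge C\log n/\log b$, and put*
$$\delta_n=\min\Big\{1,\ \frac1{\sqrt n}\Big(\frac{m\log b}{\log n}\Big)^r\Big\}.$$

*(i) On $\mathcal M_r(0)$ we have $\mathbb E|\tilde I-I(X,Y|Z)|\le C\delta_n$.*

*(ii) If also $b\ge(\log n)^4$, every estimator of $I(X,Y|Z)$ has mean absolute error at least $c\delta_n$ somewhere on $\mathcal M_r(0)$.*

Each $\hat f(k)$ may be replaced by an average over $n$ random subsets. This adds an error of order $n^{-1/2}$ to it, so the rate is attained in polynomial time.

## 4. Expansions with Interactions of All Orders

Every set function has a unique representation
$$F(S)=\sum_{A\subseteq[m]\setminus S}\mu(A). \tag{5}$$
For a profile, the numbers $\mu(A)$ are the values of the information measure of Yeung (1991) on the atoms common to $X$ and $Y$. Nonnegative $\mu$ describes pure redundancy: the part $\mu(A)$ of the dependence disappears as soon as any variable in $A$ is observed. In that case $\sum_A|\mu(A)|=I(X,Y)$.

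Plain truncation can fail badly here. If $X$, $Y$ and all $Z_i$ are copies of one fair bit, then $II_T=(-1)^{|T|}$ at every order.

Let $\mathcal R_B(\eta)$ consist of the distributions of type $(a,b)$ whose profile is uniformly within $\eta$ of a function (5) with $\sum_A|\mu(A)|\le B$.

**Theorem 3** *Let $B\ge1$ and $B2^{-m}\le\varepsilon\le1/8$, and put $\lambda=\sqrt{m\log(B/\varepsilon)}$.*

*(i) There is an absolute constant $K_0\ge1$ such that, if $0\le\eta\le2^{-K_0\lambda}$, a test based on a weighted expansion of order $O(\lambda)$ succeeds on $\mathcal R_B(\eta)$ with $2^{C_{a,b}\lambda}$ observations.*

*(ii) Let $B=1$. For every $K\ge1$ there are $b_K,m_K$ such that $n^*(\mathcal R_1(\eta),\varepsilon)\ge2^{\lambda}$ whenever $a\ge4$, $b\ge b_K$, $m\ge m_K$ and $\eta\ge2^{-K\lambda}$.*

Both parts apply when $B=1$ and $\eta=2^{-K\lambda}$ with $K\ge K_0$. For large enough fixed alphabets they give $\log n^*\asymp\sqrt{m\log(1/\varepsilon)}$.

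## 5. Short Expansions Under General Assumptions

### 5.1 Reduction to Informations of Low Order

All the tests above use informations of order $O(\log n)$. We now show that this is a general phenomenon.

Let $\mathcal K$ be any set of real functions on the subsets of $[m]$. By (1), it can express any condition on the interaction informations, including sparsity, sign constraints and decay. Let $\mathcal P(\mathcal K,\eta;a,b)$ consist of the distributions of type $(a,b)$ whose profile is uniformly within $\eta$ of a member of $\mathcal K$.

**Theorem 4** *Let $0<\eta\le\varepsilon\le1$ and $d=\min\{m,\lceil C\log(2nm/\eta)\rceil\}$, where $C$ is a large enough absolute constant.*

*(i) Suppose that some test with $n$ observations succeeds on $\mathcal P(\mathcal K,2\eta;a^2,4a^4b^2)$. Then a test depending only on $\{\hat F(S):|S|\le d\}$ succeeds on $\mathcal P(\mathcal K,\eta;a,b)$ with $(2nm/\eta)^{C_{a,b}}$ observations.*

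*(ii) Suppose that $\mathcal K$ is defined by requiring $(A_0,\dots,A_m)$ to lie in a convex set, and that some test with $n$ observations succeeds on $\mathcal P(\mathcal K,2\eta;a^4,4a^{12}b^2(d+2)^2)$. Then the conclusion of (i) holds for a test that compares a single empirical weighted expansion of order $d$ with a threshold.*

Take, for example, $\eta$ inverse polynomial in $m$. If an assumption permits testing with polynomially many observations on every fixed alphabet, then conditioning on $O(\log m)$ variables at a time also does, at half the tolerance. Under the hypotheses of (ii), only the weights and the threshold remain to be chosen.

### 5.2 Joining Two Profiles

The *sample law* of a random distribution $R$ is obtained by drawing $R$ once and then drawing $n$ independent observations from it. The next result underlies Theorems 1(ii), 3(ii) and 4.

**Theorem 5** *Let $P,Q$ have type $(a,b)$ and let $q\ge a^2$ be a prime power. Let $\ell$ be an integer with $7\ell\le m$ and $\Lambda:=q^\ell\ge C_0m$, where $C_0$ is a large absolute constant. There are numbers $\varphi(k)\in[0,1]$, equal to $0$ for $k\le3\ell$ and to $1$ for $k\ge5\ell$, and a random distribution $R=R(P,Q)$ of type $(a^2,b^2q^2)$, with the following properties.*

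*(i) With probability at least $0.99$, we have $F_R([m])=F_Q([m])$ and, for all $S$,*
$$\big|F_R(S)-(1-\varphi(|S|))F_P(S)-\varphi(|S|)F_Q(S)\big|\le\Lambda^{-1/3}. \tag{6}$$

*(ii) The sample law of $R$ is within $n^2/\Lambda^2$, in total variation, of the law of $n$ observations from $P$ padded with independent uniform symbols.*

## 6. Conclusions and Future Work

We found the sample size required when high-order interaction informations are negligible, and showed that truncation attains it up to a factor $C^r$. Reweighting extends the method to redundancy of arbitrary order. For general assumptions that hold with some tolerance, tests on enlarged alphabets can be replaced by tests of logarithmic order at polynomial cost.

Three restrictions remain. Our testing lower bounds need a positive tolerance. The lower bound for exact termination concerns estimation and needs polylogarithmic alphabets, so exact termination with binary variables is open. Finally, we do not know whether Theorem 4 holds without enlarging the alphabets.

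## Appendix A. Proof of Lemma 1 and Auxiliary Facts

**Proof of Lemma 1** Let $V$ take at most $K$ values. Then
$$\hat H(Y|V)=-\frac1n\sum_{i=1}^n\log p(Y_i|V_i)-D,\qquad D=\sum_{y,v}\hat p(y,v)\log\frac{\hat p(y|v)}{p(y|v)} .$$
The first term has mean $H(Y|V)$. Its variance is at most $Ca/n$, because $t\log^2t$ is bounded on $[0,1]$.

By the chain rule, $0\le D\le KL(\hat p_{YV}\|p_{YV})$. Bounding this divergence by the chi square divergence gives $\mathbb ED\le aK\log e/n$. Apply these bounds to both terms of $F(S)=H(Y|Z_S)-H(Y|X,Z_S)$. ∎

We use three standard facts.

**(F1)** We have $|I(X,Y|V)-I(X,Y|V,W)|\le H(W|V)$. Indeed, the difference equals $I(X,W|V)-I(X,W|V,Y)$.

**(F2)** Suppose that two random distributions satisfy $H_0$ and $H_1$ respectively, each with probability at least $0.99$. If their sample laws are within $1/4$ in total variation, no test succeeds. A successful test would have rejection probabilities differing by more than $0.3$.

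**(F3)** If a polynomial of degree at most $d$ is bounded in absolute value by $1$ on $[0,1]$, its $k$th coefficient is at most $(2d)^{2k}/(2k)!$ in absolute value. This follows by rescaling V. A. Markov's inequality, which gives $\|g^{(k)}\|_\infty\le d^{2k}\|g\|_\infty/(2k-1)!!$ on $[-1,1]$ (see Rivlin, 1990).

We also need a way to produce profiles. Let $J$ be a random label and $s$ an independent fair bit. Generate $Z'=(Z'_1,\dots,Z'_m)$ from $(J,s)$. Assign one of three modes to each value of $J$:

- *copy*: $X'=Y=s$;
- *sum*: $Y$ is a fresh fair bit and $X'=Y\oplus s$;
- *void*: $X'$ and $Y$ are fresh independent fair bits.

Put $X=(J,X')$ and $Z_i=(J,Z'_i)$.

**Lemma 2** *Let $v_j(S)=I(s,Z'_S|J=j)$. The profile is the expectation over $J$ of $1-v_J(S)$, $v_J(S)$ or $0$, for the modes copy, sum and void respectively.*

**Proof** The listed quantities are the values of $I(X',Y|Z'_S,J=j)$. If $S\ne\emptyset$, then $Z_S$ determines $J$. If $S=\emptyset$, independence of $Y$ and $J$ gives $I(X,Y)=I(X',Y|J)$. ∎

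## Appendix B. Proof of Theorem 5

**Construction.** Identify the alphabets with $\mathbb Z_a$ and $\mathbb Z_b$, and fix an injection $\iota:\mathbb Z_a^2\to\mathbb F_q$. Draw a table with $N=\Lambda^2$ rows and independent uniform entries. Row $w$ contains $\alpha(w),\alpha'(w)\in\mathbb Z_a$ and, for each $i\in[m]$,
$$\beta_i(w)\in\mathbb Z_b,\qquad\gamma_i(w),\,c_i(w)\in\mathbb F_q,\qquad u_i(w)\in\mathbb F_q^{4\ell}.$$

The table determines $R$ as follows. Draw independently a uniform row $W$, a uniform $U\in\mathbb Z_a$, a triple $(X^1,Y^1,Z^1)\sim P$ and a triple $(X^2,Y^2,Z^2)\sim Q$. Let $v\in\mathbb F_q^{4\ell}$ have first coordinate $\iota(X^1,U)$ and fresh uniform remaining coordinates. Output
$$X=\big(X^1,\ X^2+U+\alpha(W)\big),\qquad Y=\big(Y^1,\ Y^2+\alpha'(W)\big),$$
$$Z_i=\big(Z_i^1,\ Z_i^2+\beta_i(W),\ \langle u_i(W),v\rangle+\gamma_i(W),\ c_i(W)\big).$$

**Proof of (ii).** The $n$ sampled rows are distinct except with probability at most $n^2/N$. Given distinct rows, average over $\alpha,\alpha',\beta,\gamma,c$. All output components other than $(X^1,Y^1,Z^1)$ become independent uniform symbols.

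**Information given the row.** Say that $S$ *opens* row $w$ if the first basis vector lies in the span of $\{u_i(w):i\in S\}$. Call the values $\langle u_i(w),v\rangle$, $i\in S$, the shares. Given $W=w$, the additive masks are constants and can be removed.

If $S$ opens $w$, the shares determine $(X^1,U)$. Given that pair, they are independent of both triples. Therefore
$$I(X,Y|Z_S,W=w)=I\big(X^2,(Y^1,Y^2)\,\big|\,Z^1_S,Z^2_S,X^1,U\big)=F_Q(S).$$

If $S$ does not open $w$, some vector with first coordinate $1$ is orthogonal to all $u_i(w)$, $i\in S$. Translating $v$ by its multiples shows that the shares are independent of $U$ and of both triples.

Consequently, conditionally on $W$ lying in any set of unopened rows, three blocks are independent: the triple $(X^1,Y^1,Z^1_S)$, the second component of $X$, and the remaining components of $(Y,Z_S)$. Under such conditioning the CMI equals $F_P(S)$. In particular, if $\phi_S$ is the fraction of rows opened by $S$, then
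$$I(X,Y|Z_S,W)=(1-\phi_S)F_P(S)+\phi_SF_Q(S). \tag{7}$$

**Properties of the table.** Let $k=|S|$. A union bound over linear combinations gives $\mathbb E\phi_S\le q^{k-4\ell}$. A union bound over orthogonal vectors gives $1-\mathbb E\phi_S\le q^{4\ell-k}$. For $3\ell<k<5\ell$ define $\varphi(k)=\mathbb E\phi_S$, which depends only on $k$. Then $|\mathbb E\phi_S-\varphi(k)|\le1/\Lambda$ for every $k$.

Let $\psi_S$ be the fraction of rows whose tag $(c_i(w))_{i\in S}$ also occurs in another row. For $k\ge3\ell$ we have $\mathbb E\psi_S\le Nq^{-k}\le1/\Lambda$.

Changing one row changes $\phi_S$ and $\psi_S$ by at most $2/N$. By McDiarmid's inequality, each deviates from its mean by more than $\Lambda^{-1/2}$ with probability at most $2e^{-\Lambda/2}$. Moreover, the full set $[m]$ opens all rows and has distinct tags, except with probability at most $Nq^{4\ell-m}+N^2q^{-m}\le2/\Lambda$.

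Put $\delta=2\Lambda^{-1/2}$ and take a union bound over the $2^m$ sets. For large $C_0$, with probability at least $0.99$,
$$|\phi_S-\varphi(|S|)|\le\delta\ \text{ for all }S,\qquad\psi_S\le\delta\ \text{ for }|S|\ge3\ell,\qquad\phi_{[m]}=1,\qquad\psi_{[m]}=0.$$

**Proof of (i).** Work on this event. If $k>3\ell$, then $H(W|Z_S)\le\psi_S\log N$. By (F1) and (7), the error in (6) is at most $\delta\log N+\delta\log a$. For $S=[m]$ it is zero.

If $k\le3\ell$, apply (F1) to the indicator that $S$ opens $W$. This event has probability at most $\delta$, and on its complement the CMI equals $F_P(S)$. The error is therefore at most $h(\delta)+2\delta\log a$.

Since $a\le\Lambda$, both bounds are $O(\Lambda^{-1/2}\log\Lambda)$. This is at most $\Lambda^{-1/3}$ for large $C_0$. ∎

## Appendix C. Proof of Theorem 1

Write $u(k)=\binom kr/\binom mr$, so that $u(k)\le(k/m)^r$.

**Proof of (i).** The truncation error is at most $\varepsilon/4$. By Lemma 1 and (2), the mean estimation error is at most $\varepsilon/12$ once $n\ge C_a'(\Gamma_r^2/\varepsilon^2+b^r\Gamma_r/\varepsilon)$. Markov's inequality completes the proof.

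**Proof of (ii).** For $t\in\{0,\varepsilon\}$ we aim at the polynomial profile
$$G_t(k)=\tfrac12-(\tfrac12-t)u(k),\qquad G_t(m)=t .$$

*Step 1: a distribution with this profile.* Choose a uniform $r$-subset of $[m]$. Its coordinates show uniform bits whose sum modulo 2 is $s$, and all other coordinates show a blank. Then $I(s,Z'_S)=u(|S|)$. Use the modes copy, sum and void with probabilities $1/2$, $t$ and $1/2-t$. By Lemma 2, the resulting distribution $Q_t$ has profile $G_t$.

*Step 2: two close distributions with the right low orders.* Let $r\le d\le m$ and $M=\binom mr(r/(ed))^{2r}$, and suppose that $M\ge2$.

By (F3), the $r$th coefficient is a functional of norm at most $(ed/r)^{2r}$ on the polynomials of degree at most $d$ in $C[0,1]$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[0,1]$, of norm at most $1$, with
$$\int p^j\,d\nu=(-1)^r(r/(ed))^{2r}\,\mathbf 1\{j=r\},\qquad0\le j\le d .$$
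Its total mass is zero, so $\nu=\nu_+-\nu_-$ for two probability measures. The function $g(k)=\int(1-p)^k\,d\nu$ satisfies $|g|\le1$, and $g(k)=Mu(k)$ for $k\le d$.

Draw a label $(\sigma,\chi)\in\{\pm1\}^2$ with probabilities $(1+\theta\sigma\chi)/4$, and then draw $p\sim\nu_\sigma$. Each coordinate independently shows $s$ with probability $p$ and a blank otherwise. Use copy mode if $\chi=1$ and sum mode if $\chi=-1$. Lemma 2 gives the profile $\frac12+\frac\theta2g(k)$.

Let $P_t$ be this distribution with $\theta=-(1-2t)/M$. Its profile equals $G_t$ for $k\le d$, and differs from $G_t$ by at most $1/M+u(k)$ for every $k$.

The distributions $P_0$ and $P_\varepsilon$ differ only through the law of the label. Since $|\theta|\le1/2$, the chi square divergence of the two label laws is at most $\frac43(2\varepsilon/M)^2$. By Pinsker's inequality, the laws of $n$ observations are within $2\varepsilon\sqrt n/M$ in total variation.

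*Step 3: joining.* Both $P_t$ and $Q_t$ have type $(8,12)$. Take $q=64$ and the least $\ell$ with $\Lambda=q^\ell\ge C_0(4\Gamma_r/\eta)^3$. Since $L=\log(\Gamma_r/\eta)$ and $\Gamma_r\ge m$, we have $r\le\ell\le C'L$ and $\Lambda\ge C_0m$. For large $C$, either hypothesis in (ii) implies $7\ell\le m$. Put $R_t=R(P_t,Q_t)$. Its type is absolute, and this defines $a_0$ and $b_0$.

A uniform error $\delta$ in a profile changes $F-F^{(r)}$ by at most $(1+\Gamma_r)\delta$. Hence the error in (6) contributes at most $\eta/2$ to the truncation error.

For (4), choose $d=5\ell$. The combination in (6) is then exactly $G_t$. Also $M\ge(c'mr/L^2)^r\ge2$.

For (3), choose $d=r$, so that $M\ge(m/(e^2r))^r\ge2$. The combination in (6) differs from $G_t$ only for $r<k<5\ell$, which leaves its truncation unchanged. The difference is at most $(e^2r/m)^r+(5\ell/m)^r\le\eta/2$.

In both cases, with probability at least $0.99$, the distribution $R_t$ belongs to $\mathcal M_r(\eta)$ and has CMI exactly $t$. If $n\le M^2/(400\varepsilon^2)$, the sample laws of $R_0$ and $R_\varepsilon$ are within $0.1+2n^2/\Lambda^2<1/4$. Fact (F2) gives (3) and (4).

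**Proof of (iii).** Only the lower bound remains. Here constants may depend on $r$ and $\eta$.

Choose a large integer $K$ and put $x_j=(j/(K+1))^{1/r}$ for $1\le j\le K$. Choose $\gamma>0$ so that $3\gamma$ is smaller than every gap in $0,x_1,\dots,x_K,1$. Choose $\rho\in(0,1)$ with $\log(1+\rho)\le\gamma/2$.

*Step 1: a binary family.* Let $X,Y$ be fair signs with $\mathbb EXY=1/2$. Then $I_0=I(X,Y)=1-h(1/4)>0.18$. For small $s_1,s_2$ put
$$t=s_1(X+Y)+s_2(XY-\tfrac12).$$
Let $\psi$ be the Legendre polynomial of degree $r$ on $[-\rho,\rho]$, scaled so that $|\psi|\le1$. Given $(X,Y)$, draw $\Theta$ with density $1+t\psi$ relative to the uniform law on this interval. Given $\Theta$, let the $Z_i$ be independent signs with mean $\Theta$.

The profile depends only on $|S|$, and
$$F(S)-I_0=I((X,Y),Z_S)-I(X,Z_S)-I(Y,Z_S). \tag{8}$$
By data processing, this is $O(s_1^2+s_2^2)$ uniformly in $S$ and $m$. By orthogonality, it vanishes for $|S|<r$.

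For $|S|=r$, the conditional law of $Z_S$ is $p_0(z)+\kappa t\prod_{i\in S}z_i$, where $p_0>0$ and $\kappa\ne0$. We have $\mathbb Et=0$, $\mathbb Et^2=3s_1^2+\frac34s_2^2$ and $\mathbb E(t|X)=\frac32s_1X$, and symmetrically for $Y$. Expanding (8) gives the analytic function
$$f(r)-I_0=\kappa'(s_2^2-2s_1^2)+O(|s_1|^3+|s_2|^3),\qquad\kappa'>0 .$$

Fix a small $s_1>0$. On $s_1\le s_2\le2s_1$ this function changes sign and has derivative bounded away from zero, while (8) is at most $\eta/10$ in absolute value. So for large $m$ there are two values of $s_2$, at distance $O(m^{-r})$, for which $f(r)-I_0$ equals $0$ and $-I_0/\binom mr$ respectively. Call the corresponding distributions $Q$ and $P$.

Their chi square divergence is $O(m^{-2r})$, since this holds for the laws of $(X,Y,\Theta)$. Their truncations are $F_Q^{(r)}=I_0$ and $F_P^{(r)}(S)=I_0(1-u(|S|))$. In particular, $Q$ satisfies $H_1$.

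*Step 2: a null distribution resembling $P$.* Draw $K$ lists of independent triples from $P$, of lengths $N_j=\lceil2^{x_jm}\rceil$, and concatenate them in this order. Let $R'$ choose a uniform list and then a uniform entry of it. Obtain $R$ by replacing the pair $(x,y)$ of each entry by that of the first entry with the same $z$. Under $R$ both $X$ and $Y$ are functions of $Z$, so the CMI is zero.

For $|S|=k$, call list $j$ *short* if $x_jm\le k-\gamma m$ and *long* if $x_jm\ge k+\gamma m$. At most one list is neither. Each value of $Z_S$ has $P$-probability at most $2^{-k+\gamma m/2}$. Hence the set $D_S$ of values occurring in short lists has $P$-probability at most $2K2^{-\gamma m/2}$.

Put $\xi=2^{-\gamma m/5}$. With probability tending to one, the following hold for all $S$.

1. In each long list, the empirical law of $(X,Y,Z_S)$ is within $\xi$ in total variation of its law under $P$. Indeed, the expected distance is at most $(2^{k+2}/N_j)^{1/2}$, and McDiarmid's inequality applies.
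2. In each short list, at most a fraction $\xi$ of the entries repeat an earlier value of $Z_S$ in the concatenation. Indeed, each entry does so with conditional probability at most $2K2^{-\gamma m/2}$, and Azuma's inequality applies.

Since $N_j\ge2^{\gamma m}$, the failure probabilities are doubly exponentially small, which permits the union bound over $S$.

For $S=[m]$ all lists are short, so $R$ and $R'$ are within $\xi$ in total variation. By continuity of entropy, such a distance changes each CMI by $O(m\xi)$.

*Step 3: the profile of $R$.* Under $R'$, checking whether $Z_S\in D_S$ predicts the kind of the chosen list (short, long or neither) with error at most $1/K+o(1)$. By (F1) and Fano's inequality, conditioning on this kind changes the CMI by $O(K^{-1}\log K)+o(1)$, with an absolute implied constant.

Given that the list is short, the CMI is $o(1)$ by property 2. Given that it is long, the CMI is $F_P(S)+o(1)$ by property 1. The long lists have total weight $1-(k/m)^r+O(1/K)$. Thus, uniformly in $S$,
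$$|F_R(S)-I_0(1-u(k))|\le\eta/10+O(K^{-1}\log K)+o(1).$$

For $k\le r$ all lists are long, so $F_R(S)-F_P(S)=O(m\xi)$. It follows that $F_R^{(r)}(S)=I_0(1-u(k))+o(1)$ uniformly in $S$. For large $K$, therefore, $R$ satisfies $H_0$ with probability tending to one.

Finally, a sample from $R'$ is a sample from $P$ unless some entry is chosen twice. So the sample law of $R$ is within $n^2/N_1+n\xi+o(1)$ of that of $P$. For $n\le cm^{2r}$ it is within $1/4$ of that of $Q$, and (F2) applies. ∎

## Appendix D. Proof of Theorem 2

Constants in this appendix may depend on $r$ and $a$.

**Proof of (i).** We have $rk_0\le m$, $b^{rk_0}\le\sqrt n$ and $k_0\ge\log n/(4r\log b)$. The Lagrange weight of the node $jk_0$ at the point $m$ is at most $(m/k_0)^r/(j!(r-j)!)$ in absolute value. Interpolation reproduces $f$ exactly, so Lemma 1 and clipping give the bound.

**Proof of (ii).** Let $q$ be the largest power of two with $3q^3\le b$, and let $\ell=\lceil\log(100n^2)/\log q\rceil$. For large $n$ we have $\ell\asymp\log n/\log b$ and $2\ell\le q-1$.

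Give the coordinates independent uniform points $x_i\in\mathbb F_q\setminus\{0\}$, drawn afresh for each observation. To *share a bit with threshold $D$*, draw a uniform polynomial $p$ of degree less than $D$ whose constant term is that bit. Coordinate $i$ shows $(x_i,p(x_i))$. Any $D$ distinct points determine the bit, and fewer reveal nothing (Shamir, 1979).

Let $N_k$ be the number of distinct points among $k$ draws. For $j<\ell$, let $\tau_j$ be the number of further draws needed to pass from $j$ distinct points to $\ell$. Write $\tau=\tau_0$ and
$$\rho(j)=\mathbb E\binom{\tau_j+r-1}r\quad(j<\ell),\qquad\rho(j)=0\quad(j\ge\ell).$$
The function $\rho$ is nonincreasing. The variable $\tau$ is a sum of $\ell$ geometric variables with success probabilities at least $1/2$. Hence $\mathbb E\tau\le2\ell$ and $\rho(0)\le\mathbb E\tau^r\le C\ell^r$. Put $\kappa=\rho(0)/\binom mr\le C(\ell/m)^r$.

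*First scheme.* Draw $D\in[\ell]$ with $\mathbb P(D>j)=\rho(j)/\rho(0)$. Show $D$ at every coordinate and share $s$ with threshold $D$. A set of size $k$ carries information $v_1(k)$ about $s$, where
$$1-v_1(k)=\mathbb P(N_k<D)=\mathbb E\rho(N_k)/\rho(0).$$

*Second scheme.* Fix $t\in[0,1]$ and a binary function $\omega$ on the polynomials of degree less than $\ell$. Draw a uniform such polynomial $g$ and an independent noise bit $e$ of entropy $1-t$. Put $s'=s\oplus\omega(g)\oplus e$.

Choose a uniform $r$-subset $T\subseteq[m]$. Split $s'$ into $r+1$ uniform bits whose sum modulo 2 is $s'$. The coordinates in $T$ show one bit each. The last bit is shared with threshold $\ell$ among the coordinates $i<\min T$, which also show $g(x_i)$. All other coordinates show a blank.

If $S$ contains $T$ and at least $\ell$ distinct points before $\min T$, it recovers $(s',g)$ and has information $t$ about $s$. Otherwise it has none. The observed symbols determine which case holds.

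There are $\binom{k-j-1}{r-1}$ sets $T\subseteq S$ whose minimum is the $(j+1)$th element of $S$. So the information equals $tv_2(k)$, where
$$\binom mr v_2(k)=\sum_{j=0}^{k-1}\mathbb P(\tau\le j)\binom{k-j-1}{r-1}=\mathbb E\Big[\binom{k-\tau}r;\ \tau\le k\Big].$$

*An exact identity.* Regard $\binom xr$ as a polynomial in $x$. Then $\pi(k)=\mathbb E\binom{k-\tau}r/\binom mr$ is a polynomial of degree $r$ in $k$. On the event $\tau>k$ we have $\binom{k-\tau}r=(-1)^r\binom{\tau-k+r-1}r$. The Markov property at time $k$ therefore gives
$$\pi(k)=v_2(k)+(-1)^r\kappa\,(1-v_1(k)). \tag{9}$$

*The distributions.* For large $C$, the assumption on $m$ gives $\kappa\le1/2$ and $v_2(m)\ge1-r\mathbb E\tau/m\ge3/4$. Put $\theta=(-1)^r\kappa t$.

Use the first scheme in copy mode with probability $(1+\theta)/4$ and in sum mode with probability $(1-\theta)/4$. Use the second scheme in sum mode with probability $1/2$. Then $X$ has six values, and each $Z_i$ has at most $2\ell q^2+q^3+3\le b$ values. By Lemma 2 and (9), for $|S|=k$,
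$$F(S)=\tfrac14+\tfrac\theta2\big(\tfrac12-v_1(k)\big)+\tfrac t2v_2(k)=\tfrac{1-\theta}4+\tfrac t2\pi(k).$$
So the distribution belongs to $\mathcal M_r(0)$ for every $\omega$ and $t$. Its CMI does not depend on $\omega$. It equals $1/4$ when $t=0$ and is at least $1/4+t/4$ in general.

Now choose $\omega$ uniformly at random. The sampled polynomials $g$ are distinct except with probability at most $n^2/q^\ell\le0.01$. When they are distinct, the bits $s'$ are fresh fair bits, whatever the value of $t$. The remaining dependence on $t$ is through the label probabilities.

Thus the sample laws for $0$ and $t$ are within $0.02+\kappa t\sqrt n$ in total variation. Take $t=\min\{1,1/(10\kappa\sqrt n)\}\ge c\delta_n$. The two CMI values differ by at least $t/4$, and the sample laws are within $0.12$. Le Cam's two-point bound gives a mean error of at least $ct$. ∎

## Appendix E. Proof of Theorem 3

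We use the following result of Buhrman et al. (1999); see also de Wolf (2008). For $2^{-m}\le\gamma\le1/3$, the least degree of a real polynomial $g$ with
$$|g(j)-\mathbf 1\{j=0\}|\le\gamma,\qquad j=0,\dots,m, \tag{10}$$
lies between two absolute positive multiples of $\sqrt{m\log(1/\gamma)}$.

**Proof of (i).** Take $\gamma=\varepsilon/(8B)$ and a polynomial $g$ of degree $d\le\min\{m,C\lambda\}$ satisfying (10). If $\gamma<2^{-m}$, exact interpolation provides one. Put $\tilde g(x)=g(m-x)$ and $w_k=\binom mk\Delta^k\tilde g(0)$.

For a function (5) we have $f(k)=\sum_A\mu(A)\binom{m-|A|}k/\binom mk$. Newton's formula gives
$$\langle w,f\rangle=\sum_A\mu(A)g(|A|).$$
This differs from $\mu(\emptyset)=F([m])$ by at most $\gamma B=\varepsilon/8$.

The polynomial $\sum_kw_kp^k=\mathbb E\,\tilde g(\mathrm{Bin}(m,p))$ is bounded by $2$ in absolute value on $[0,1]$. By (F3), $\|w\|_1\le2e^{2d}$. On $\mathcal R_B(\eta)$ the approximation error is therefore at most $\varepsilon/8+3e^{2d}\eta$. Since $1/\varepsilon\le2^\lambda$, this is at most $\varepsilon/4$ for a large absolute $K_0$.

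By Lemma 1, $2^{C_{a,b}\lambda}$ observations make the mean estimation error at most $\varepsilon/12$. The test that rejects when $\langle w,\hat f\rangle>\varepsilon/2$ then succeeds.

**Proof of (ii).** For large $m$ there is $d$ with $c\lambda\le d<m$ such that no polynomial of degree at most $d$ satisfies (10) with $\gamma=\varepsilon$. By linear programming duality, some function $\psi$ on $\{0,\dots,m\}$ is orthogonal to these polynomials and has $\|\psi\|_1=1$ and $\psi(0)>\varepsilon$. Its doubled negative and positive parts, $2\psi^-$ and $2\psi^+$, are probability vectors.

Let $X=Y$ be a fair bit. Show it on a uniformly chosen set $A$ of random size, with blanks elsewhere. Call the distribution $P$ when $|A|\sim2\psi^-$ and $Q$ when $|A|\sim2\psi^+$. Both profiles have the form (5) with $\mu$ equal to the law of $A$, and
$$F(S)=\mathbb E\binom{m-|A|}{|S|}\Big/\binom m{|S|}.$$
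By orthogonality the profiles agree for $|S|\le d$. Also $F_P([m])=0$ and $F_Q([m])>\varepsilon$.

Take $\ell=\lfloor d/7\rfloor$. Choose a power of two $q\ge4$, depending only on $K$, such that $\Lambda=q^\ell\ge2^{3K\lambda}$. Theorem 5 applies for large $m$.

The distributions $R(P,P)$ and $R(P,Q)$ have type $(4,9q^2)$. They satisfy $H_0$ and $H_1$ respectively, each with probability at least $0.99$. For $n\le\Lambda/10$ their sample laws are within $0.02$, and (F2) applies. ∎

## Appendix F. Proof of Theorem 4

**Proof of (i).** Let $P$ and $Q$ satisfy $H_0$ and $H_1$ in $\mathcal P(\mathcal K,\eta;a,b)$. We claim that
$$\max_{|S|\le d}|F_P(S)-F_Q(S)|>\eta/2. \tag{11}$$
If $d=m$, take $S=[m]$. Otherwise choose a power of two $q\in[a^2,2a^2)$ and the least $\ell$ with $q^\ell\ge\max\{C_0m,10n,8/\eta^3\}$. For large $C$ we have $7\ell\le d<m$.

Suppose that (11) fails. On the events of Theorem 5(i), the profile of $R(P,P)$ is within $\eta/2$ of $F_P$, and that of $R(P,Q)$ is within $\eta$ of $F_Q$. The values at $[m]$ are preserved exactly. Thus these distributions satisfy $H_0$ and $H_1$ in $\mathcal P(\mathcal K,2\eta;a^2,4a^4b^2)$. Their sample laws are within $0.02$, so (F2) contradicts the assumption. This proves (11).

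Now use $N$ observations. Accept exactly when some null profile of the class is within $\eta/4$ of $\hat F$ on all sets of size at most $d$. By (11), the decision is correct whenever all these estimates have error at most $\eta/4$.

Changing one observation changes $\hat F(S)$ by $O(\log N/N)$. By McDiarmid's inequality, it deviates from its mean by more than $\eta/8$ with probability at most $2\exp(-cN\eta^2/\log^2N)$. Lemma 1 bounds the bias. A union bound over at most $2^m$ sets shows that $N=(2nm/\eta)^{C_{a,b}}$ suffices.

**Proof of (ii).** We first realize convex combinations of profiles. Given distributions $P_1,\dots,P_{d+2}$ of type $(a,b)$ and probabilities $p_j$, draw $J\sim(p_j)$ and $(X,Y,Z)\sim P_J$. Draw independently a uniform $U\in\mathbb Z_a$ and a variable $V\in\mathbb Z_a$ of entropy $\sum_jp_jF_{P_j}(\emptyset)$. Put
$$X'=(X+U,V),\qquad Y'=(Y,V),\qquad Z'_i=(Z_i,J,U,V).$$
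For nonempty $S$ the new profile equals $I(X,Y|Z_S,J)$, and for empty $S$ it equals $H(V)$. So it equals $\sum_jp_jF_{P_j}$. The new distribution has type $(a^2,a^2b(d+2))$.

The vector $(A_0,\dots,A_m)$ is an invertible linear image of $f$. Hence $\mathcal K$ is defined by requiring $f$ to lie in a convex set $\mathcal F$. A profile is within $\delta$ of $\mathcal K$ exactly when its average $f$ is within $\delta$ of $\mathcal F$. One direction follows by averaging, and the other by adding a function of $|S|$.

Let $\mathcal U_0$ and $\mathcal U_1$ be the convex hulls of the vectors $(f(0),\dots,f(d))$ arising under $H_0$ and $H_1$ in $\mathcal P(\mathcal K,\eta;a,b)$. We claim that their distance in the maximum norm is at least $\eta/2$. This is clear if $d=m$.

Suppose that $d<m$ and the claim fails. Carathéodory's theorem and the construction above give $P,Q$ of type $(a^2,a^2b(d+2))$ such that:

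- $F_P([m])=0$ and $F_Q([m])\ge\varepsilon$;
- $f_P$ and $f_Q$ are within $\eta$ of $\mathcal F$;
- $|f_P(k)-f_Q(k)|<\eta/2$ for $k\le d$.

Apply Theorem 5 as in part (i), now with $q\in[a^4,2a^4)$. Because $\varphi$ depends only on $|S|$, inequality (6) can be averaged over sets of each size. The averaged profiles of $R(P,P)$ and $R(P,Q)$ are therefore within $2\eta$ of $\mathcal F$, and (F2) again contradicts the assumption.

By separation of convex sets, there is $w$ with $\|w\|_1=1$ and
$$\inf_{\mathcal U_1}\langle w,\cdot\rangle-\sup_{\mathcal U_0}\langle w,\cdot\rangle\ge\eta/2 .$$
Compare $\langle w,\hat f\rangle$ with the midpoint of this gap. By Lemma 1, this test succeeds with $C_a'(\eta^{-2}+b^d/\eta)\le(2nm/\eta)^{C_{a,b}}$ observations. ∎
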